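# Non-Gaussian index fluctuations in random graphs with bounded degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of a graph counts its adjacency eigenvalues below a threshold $\lambda$. A replica calculation of Metz and Stariolo predicts that, for sparse random graphs on $N$ vertices, the cumulants of the index are of order $N$, with prefactors fixed by the degree and weight distributions. We construct unweighted counterexamples. Let $\lambda$ be any positive totally real algebraic integer, for instance $\lambda=1$, and give eigenvalues equal to $\lambda$ weight zero or one half. We find a critically tuned distribution on two large degrees with the following properties. Along suitable degree sequences the index is not asymptotically Gaussian, and its third cumulant has order $N^{3/2}$, the largest order that concentration allows. Along other sequences with the same limiting distribution, the variance divided by $N$ does not converge. In the critical window, every limit law is the minimum of two Gaussian variables, up to centring and an error that is small when the degrees are large.

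## I. Introduction

The index $K$ of a symmetric matrix is the number of its eigenvalues below a threshold $\lambda$. For a Hessian it counts unstable directions, which is why its fluctuations have been studied in the theory of disordered systems. In the Gaussian ensembles the typical fluctuations are normal, with a variance of order $\ln N$ [2, 3].

Metz and Stariolo [1] considered sparse random graphs with an arbitrary prescribed degree distribution. By the replica method they obtained a characteristic function of the form $\exp[Nf(\mu,\lambda)]$, where $f$ depends only on the degree distribution and the law of the edge weights. Its expansion at $\mu=0$ gives, for the variance and the third cumulant,

$$\operatorname{Var}K=\sigma^2(\lambda)N+o(N),\qquad \kappa_3(K)=O(N). \tag{1}$$

They observed Gaussian fluctuations numerically for Erdős–Rényi and weighted regular graphs. They suggested that this behavior is robust, and proposed heavy-tailed ensembles as the place to test it.

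Rigorous results have supported this picture. For Erdős–Rényi graphs, central limit theorems are known for smooth linear statistics [4], for the counting function when the mean degree is a power of $N$ [5], and for the rank at every constant mean degree [6]. For prescribed degrees they are known for local statistics [7] and for maximum weight matchings [8]. We know of no earlier example with bounded degrees in which the index has non-Gaussian fluctuations of order $\sqrt N$.

Here we show that both statements in (1), and the Gaussian law, fail for unweighted graphs with only two degrees. The threshold may be any positive totally real algebraic integer, that is, any positive number that is an eigenvalue of some graph. Eigenvalues equal to $\lambda$ are omitted or given half weight. The two degrees are large but fixed, and the fraction of high-degree vertices is within $O(N^{-1/2})$ of a critical value. At the centre of this window we prove

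$$\kappa_3(K)\le -\mathrm{const}\cdot N^{3/2}.$$

Concentration gives $|\kappa_3(K)|=O(N^{3/2})$ for every bounded degree sequence, so that elementary bound is optimal. The variance changes by an amount of order $N$ across the window, although the limiting degree distribution stays the same.

The mechanism is a competition between two counts. Small trees of low-degree vertices carry modes of energy exactly $\lambda$. Each high-degree vertex couples to these modes and pushes one of them below $\lambda$, as long as any remain. The index therefore contains the minimum of the number of modes and the number of such vertices. When the two means agree, this minimum is not Gaussian.

Several ingredients come from earlier work. Salez [10] expressed the mass of a spectral atom of a random tree as a density of finite trees minus the density of their boundary. A formula for the atom at zero as a maximum appears in [11]. Passing to a core and counting solutions over a finite field is the method developed for random XORSAT [12, 13], whose Gaussian critical window was found by Goswami [14]. We need to control an adjacency matrix to precision $o(\sqrt N)$, and also to determine on which side of $\lambda$ the displaced eigenvalues lie.

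Section II gives an inertia identity and the probabilistic tools. Section III introduces the ensemble, and Section IV analyzes its core. The limit law is obtained in Section V and its consequences in Section VI. Section VII discusses the scope of the results.

## II. The general setting

Let $A$ be a real symmetric matrix with eigenvalues $\lambda_\alpha$. We fix $\beta\in\{1,\tfrac12\}$ and put

$$K=\#\{\alpha:\lambda_\alpha\le\lambda\}-\beta\,\#\{\alpha:\lambda_\alpha=\lambda\}.$$

The choice $\beta=1$ is the strict count. The choice $\beta=\frac12$ is what the regularized logarithm of [1] computes. A perturbation changes $K$ by at most its rank, and deleting a vertex changes $K$ by at most one. We write $x_\pm=\max(\pm x,0)$.

Split the vertices into sets $F$ and $H$. Let $V_0=\ker(A_F-\lambda)$, and for $x\in\mathbb R^H$ let $Bx$ be the orthogonal projection of $A_{FH}x$ onto $V_0$. With $+$ denoting the pseudoinverse, set

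$$Q=A_H-\lambda-A_{HF}(A_F-\lambda)^+A_{FH},\qquad Z=\dim V_0-|H|,\qquad \delta=\dim\ker B .$$

Let $L$ be the number of eigenvalues of $A_F$ not exceeding $\lambda$. Let $X_-$ and $X_0$ be the numbers of negative and zero eigenvalues of the form $Q$ restricted to $\ker B$.

**Lemma 1.** $K=L-\beta(Z+\delta)+X_-+(1-\beta)X_0$.

*Proof.* Eliminating $V_0^\perp$ from $A-\lambda$ by a Schur complement leaves $\begin{pmatrix}0&B\\B^T&Q\end{pmatrix}$. The rank of $B$ is $n=|H|-\delta$. This block matrix is congruent to the direct sum of $n$ hyperbolic planes, a zero form of dimension $\dim V_0-n$, and $Q|_{\ker B}$. Hence $L+X_-+X_0$ eigenvalues of $A$ are at most $\lambda$, and $Z+\delta+X_0$ are equal to $\lambda$. ∎

We work in the configuration model, a uniform pairing of $M$ half-edges, with bounded positive degrees. A *switching* exchanges the partners of two half-edges. We use four known facts.

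**(a)** Suppose that a switching $G\to G'$ changes a function $f$ by at most $\Delta$. Suppose also that it leaves $f$ unchanged unless one of its four half-edges lies in a marked set $\mathcal B(G)\cup\mathcal B(G')$. Then

$$\operatorname{Var}f\le 8\Delta^2\,\mathbb E|\mathcal B| . \tag{2}$$

Indeed, the spectral gap $2/M$ of random transpositions [15] gives $\operatorname{Var}f\le M\,\mathbb E(f(G)-f(G'))^2$ for a uniform switching.

**(b)** Let $f$ be the sum over vertices of a bounded function of the ball of fixed radius, and let $v=\operatorname{Var}f$. The Wasserstein distance from the standardized $f$ to the normal law is $O(Nv^{-3/2}+N^{1/2}v^{-1})$ [7, Theorem 1.1].

**(c)** The configuration model can be coupled to the uniform simple graph so that, with probability $1-o(1)$, they differ by a number of switchings that is bounded in probability [16, Theorems 2.1 and 3.2].

**(d)** By Azuma's inequality, $(K-\mathbb EK)/\sqrt N$ has uniformly sub-Gaussian tails. This also holds for the simple graph, because simplicity has probability bounded away from zero.

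## III. Random graphs with two degrees

### A. The model

Fix a positive totally real algebraic integer $\lambda$. It is an eigenvalue of a finite tree [9]. Let $s\ge2$ be the least order of such a tree, and call these smallest trees *minimal*. A $\lambda$-eigenvector of a minimal tree vanishes nowhere, since deleting a zero would leave a smaller tree with eigenvalue $\lambda$. In particular, $\lambda$ is a simple eigenvalue of each minimal tree. Let $s!\,\tau$ be the number of labelled minimal trees.

Let $d$ be even and sufficiently large in terms of $\lambda$, and put

$$D=d^{2s+2},\qquad k=s(d-2)+2 .$$

The graph has $m$ *hubs* of degree $D$ and $\ell=N-m$ *light* vertices of degree $d$. We parametrize the fraction of light half-edges by

$$q=d\ell/M=\theta d^{-3},\qquad \theta\in I=\{\theta>0:0.9\le\tau\theta^s\le1.1\}.$$

Positive constants $c,C$ depend only on $\lambda$. The symbol $\varepsilon_d$ denotes quantities that tend to zero as $d\to\infty$, uniformly on $I$. The symbols $O$ and $o$, and the phrase "with high probability", refer to $N\to\infty$ at fixed $d$.

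A *cluster* is a component of the subgraph induced by the light vertices. It is *small* if it has at most $s$ vertices and *large* otherwise. A *resonator* is a cluster that is a minimal tree. Exactly $k$ edges join a resonator to hubs.

Locally the graph is described by the random tree in which each new neighbor is light with probability $q$, independently. For a function $f$ of the rooted tree, define its *density* per hub by

$$\langle f\rangle=\mathbb E_{\rm hub}f+\frac{\ell}{m}\,\mathbb E_{\rm light}f,\qquad \frac\ell m=\frac{qD}{d(1-q)} ,$$

where the subscript gives the type of the root. The $d$-regular tree has at most $(ed)^{j-1}$ subtrees of order $j$ containing the root. Therefore

$$\langle \mathbf 1\{\text{the root lies in a cluster of order }j\}\rangle\le C^jd^{2s-2j}. \tag{3}$$

Let $s!\,\tau_d$ count the ways to join $s$ given light vertices into a minimal tree by pairing half-edges. Then $\tau_d=\tau d^{2s-2}(1+\varepsilon_d)$, and the density of resonators is

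$$\varrho=\tau_dD(q/d)^s(1-q)^{k-1}=\tau\theta^s+\varepsilon_d . \tag{4}$$

An edge leaving a hub enters a resonator with probability $k\varrho/D$.

### B. The core

Let $H_0$ be the set of hubs. A resonator is *intact at time $r$* if all its neighbors lie in $H_r$. Let $H_{r+1}$ consist of the hubs of $H_r$ that have at least $k/4$ edges to such resonators. The other hubs of $H_r$ are *removed in round $r+1$*. Put $H_\infty=\bigcap_rH_r$, and let $F_r$ be the subgraph induced outside $H_r$.

For a component $\Gamma$ of $F_r$, let $h$ be its number of hubs and $u$ its number of vertices in large clusters. Its *weight* is $W=D^h2^u$. We have

$$|\Gamma|\le(1+sD)h+u+s,$$

so $|\Gamma|\le W^2$ whenever $W>1$.

A hub removed in round $r\ge2$ shares a resonator with a hub removed in round $r-1$. Consequently,

$$\Gamma\text{ contains a hub removed in round }r\quad\Longrightarrow\quad W\ge D^r. \tag{5}$$

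**Lemma 2.** Fix $a\ge1$ and let $d$ be large in terms of $a$ and $\lambda$. On the random tree, all components of $F_\infty$ are almost surely finite. The component of the root satisfies

$$\langle W^a\mathbf 1_{h\ge1}\rangle\le e^{-cd},\qquad \langle W^a\mathbf 1_{W>1}\rangle\le C_ad^{-2},$$

where both integrands are zero if the root is in $H_\infty$.

*Proof.* Suppose first that the root is a hub. The *children* of a hub $v$ are the hubs reached from it, away from the root, by a single edge or through a single cluster. This makes the hubs a Galton–Watson tree.

Let $u_v$ be the total order of the large clusters entered by forward edges of $v$. Then $v$ has at most $sdD+du_v$ children. Since $Dq(dq)^s\le C/d$,

$$\mathbb E\,4^{(a+1)u_v}\le\Big(1+\sum_{j>s}4^{(a+1)j}q(edq)^{j-1}\Big)^D\le2 .$$

Call $v$ *poor* if fewer than $k/2$ of its forward edges enter resonators. The mean number of such edges is at least $0.8k$. By Chernoff's bound, $v$ is poor with probability at most $\eta^4$, where $\eta=e^{-cd}$.

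A removed hub that is not poor has lost more than $k/4$ forward resonators. It therefore has at least two children that were removed earlier. Call a finite subtree $S$ of the hub tree, containing the root, *admissible* if each of its non-poor hubs has at least two children in $S$. The leaves of an admissible tree are poor, so at least half of its hubs are poor.

If the root is removed and its component is finite, the hubs of that component form an admissible tree. If the component is infinite, there are infinitely many admissible trees. To see this, take any path of hubs from the root in the component, and repeatedly add two earlier-removed children of each non-poor hub. This terminates because the removal times decrease.

Put $\omega_v=D^a2^{au_v}\eta^{-1}$ for poor $v$, and $\omega_v=D^a2^{au_v}\eta$ otherwise. For admissible $S$ we have $\prod_S\omega_v\ge\prod_SD^a2^{au_v}$. Let $Y_n$ be the expected sum of $\prod_S\omega_v$ over all rooted subtrees with at most $n$ generations, so that $Y_0=0$. If $Y_n\le\sqrt\eta$, then Cauchy–Schwarz gives

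$$Y_{n+1}=\mathbb E\big[\omega_v(1+Y_n)^{\#\text{children}}\big]\le2D^a\,\mathbb E\big[2^{(a+1)u_v}(\eta+\eta^{-1}\mathbf 1_{\rm poor})\big]\le6D^a\eta\le\sqrt\eta .$$

The same bound holds at the root, which has one more forward edge. Hence the component of a removed root is finite, and $\mathbb E_{\rm hub}[W^a\mathbf 1_{h\ge1}]\le\sqrt\eta$.

By the mass transport principle,

$$\langle W^a\mathbf 1_{h\ge1}\rangle\le\mathbb E_{\rm hub}[|\Gamma|W^a\mathbf 1_{h\ge1}].$$

The first claim follows from the preceding bound with $a+2$ in place of $a$. The second follows from the first and (3). ∎

### C. Distance from $\lambda$ to the other eigenvalues

The next estimate is a Liouville-type argument. It bounds the gap in terms of the weight of a component.

**Lemma 3.** If a component $\Gamma$ is a finite tree, then every eigenvalue $\mu\ne\lambda$ of $A_\Gamma$ satisfies $|\mu-\lambda|\ge(2W)^{-C}$.

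*Proof.* Suppose that $n$ small clusters of the same rooted shape are attached to one hub of $\Gamma$ and to no other hub of $\Gamma$. Replace them by one copy, attached by an edge of weight $\sqrt n$. This discards only eigenvalues of small clusters.

At most $h$ small clusters meet two or more hubs of $\Gamma$. After all replacements we therefore have a weighted tree with $n'\le C(h+1)+u$ vertices. Its characteristic polynomial depends only on the squared weights, so it has integer coefficients.

Its eigenvalues $\mu_i$ have modulus at most $D$. Deleting the edges at hubs is a perturbation of rank at most $2h$. It leaves an unweighted forest, whose eigenvalues have mean square at most $2$. Interlacing of singular values gives

$$\prod_i(1+|\mu_i|)\le(1+D)^{2h}3^{n'}.$$

Let $f$ be the minimal polynomial of $\lambda$. The product of the nonzero numbers $f(\mu_i)$ is a nonzero integer. Moreover,

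$$|f(\mu)|\le C\min(1,|\mu-\lambda|)(1+|\mu|)^{\deg f}.$$

Thus $1\le|\mu_i-\lambda|(2W)^C$ whenever $f(\mu_i)\ne0$. The roots of $f$ and the eigenvalues of small clusters form a finite set that depends only on $\lambda$, so they also satisfy the claim. ∎

### D. The finite graph

For $r\ge1$, let $\mathcal C_r$ be the set of components of $F_r$ that are trees with $W<D^r$. Each has at most $rD^2$ vertices. Let $\mathcal W_r$ be the set of remaining vertices of $F_r$. Let $\mathcal C_0$ consist of the tree clusters with $W<D$, and put $\mathcal W_0=\emptyset$. By (5),

$$\text{every member of }\mathcal C_r\,\triangle\,\mathcal C_{r+1}\text{ lies in }\mathcal W_r\cup\mathcal W_{r+1}. \tag{6}$$

Membership in $H_r$ is determined by the ball of radius $(s+1)r$. For $r\ge1$, we can therefore find the member of $\mathcal C_r$ containing a given vertex, or decide that it lies in $H_r$ or $\mathcal W_r$, by revealing at most $D^{Cr}$ edges. This exploration can be coupled with the one on the tree, with failure probability at most $D^{Cr}/N$. Lemma 2 gives

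$$\mathbb E|\mathcal W_r|\le ND^{-ar}+D^{Cr}. \tag{7}$$

A switching affects at most $D^{Cr}$ members of $\mathcal C_r$.

The exponents $C$ in factors $D^{Cr}$, here and below, do not depend on $a$. Choose $\alpha=\alpha(\lambda)>0$ so that $C\alpha\le1/100$ for all of them, and put

$$a=2/\alpha,\qquad T=\lfloor\alpha\log_DN\rfloor,\qquad H=H_T .$$

Thus $D^{CT}\le N^{1/100}$ and $ND^{-aT}=O(1)$. Members of $\mathcal C_T$ are called *tame*, and vertices of $\mathcal W_T$ are called *wild*. We delete the wild vertices and apply Lemma 1, with $F$ the union of the tame components. Write $\nu(\Gamma)=\dim\ker(A_\Gamma-\lambda)$.

A half-edge of $H$ is a *slot*. A half-edge outside $H$ that is paired to a slot is a *port*. A *singleton* is a component consisting of one light vertex. A resonator is *bare* if it is itself a component of $F_T$. Let $R$ be the number of bare resonators, and let $\kappa_v$ be the number of their ports attached to $v\in H$.

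Give each port of a tame component the weight $w=d(2W)^{C}$. For suitable $C$, Lemma 3 and Cauchy–Schwarz give

$$x^TA_{H\Gamma}(A_\Gamma-\lambda)^+A_{\Gamma H}x\le\sum_{\text{ports }\pi\text{ of }\Gamma}w_\pi\,x_{v(\pi)}^2, \tag{8}$$

where $v(\pi)$ is the hub that receives $\pi$. Put $n_0=19(2s+2)$, so that $d^{n_0}=D^{19}$.

**Lemma 4.** With high probability the following hold.

1. $|\mathcal W_T|\le N^{1/10}$, $|H|\ge0.9m$ and $0.8m\le R\le1.2m$.
2. The tame components with $W>1$ have at most $Cd^{-2}m$ vertices in total.
3. The singletons have at least $0.9qDm$ ports.
4. For $0\le i\le n_0$, the sum of $w^i$ over the ports of tame non-singletons is at most $Cd^{i+2s-3}m$.
5. $\sum_v\kappa_v^2\le Ck^2m$.

*Proof.* The bound on $\mathcal W_T$ follows from (7). Each other quantity is a sum over vertices of a function that is bounded by $D^{CT}$ and is found by revealing at most $D^{CT}$ edges. A switching changes the sum by at most $D^{CT}$. By the coupling and (2), the sum is $m$ times its tree density, up to $o(N)$, with high probability.

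The densities are bounded by (3), (4) and Lemma 2. In item 4, the vertices of small non-singleton clusters have density at most $Cd^{2s-4}$, and each has at most $d$ ports of weight at most $Cd$. In a component with $W>1$, each vertex has at most $dW$ ports, and Lemma 2 applies. In item 5, $\kappa_v$ is bounded on the tree by a binomial variable of mean $k\varrho$. ∎

## IV. The analysis of the core

Let $\mathcal E$ record the set $H$ and all pairs of half-edges with both ends outside $H$. By induction on $r$, these data determine $H_0,\dots,H_T$. They also determine whether items 1–4 of Lemma 4 hold.

Given $\mathcal E$, the ports are placed on slots and the other slots are paired. This is done uniformly, subject to one condition:

$$(*)\qquad\text{each hub of }H\text{ receives at least }k/4\text{ ports of resonators intact at time }T-1 .$$

Indeed, $(*)$ is necessary. It also keeps every hub of $H$ through all $T$ rounds, while the fate of the other hubs is determined by $\mathcal E$.

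By (5), a resonator intact at time $T-1$ is either bare or wild. So $\kappa_v\ge k/4$ for every $v\in H$ outside the set $H^{\rm w}$ of hubs that receive wild ports. Under Lemma 4, $|H^{\rm w}|=O(N^{1/10})$, and at least $Dm/2$ slots receive no port of a non-singleton.

### A. The rank

**Lemma 5.** With high probability, $Z_-\le\delta\le Z_-+N^{1/4}$.

*Proof.* The lower bound is a dimension count. For the upper bound we count solutions over a finite field.

Choose a prime ideal $\mathfrak p$ of $\mathbb Q(\lambda)$ whose residue field is a prime field $\mathbb F_P$. There are infinitely many such ideals. We may therefore require that all entries of a chosen $\lambda$-eigenvector of each minimal tree are $\mathfrak p$-units. The prime $P$ depends only on $\lambda$.

For tame $\Gamma$, the $\mathfrak p$-integral $\lambda$-eigenvectors reduce to a space $\mathcal Y_\Gamma\subset\mathbb F_P^\Gamma$ of dimension $\nu(\Gamma)$. Let $\mathcal N$ be the space of $x\in\mathbb F_P^H$ such that

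$$\sum_{\text{ports }\pi\text{ of }\Gamma}y_\pi\,x_{v(\pi)}=0\qquad\text{for all tame }\Gamma\text{ and }y\in\mathcal Y_\Gamma ,$$

where $y_\pi$ is the value of $y$ at the vertex carrying $\pi$. Reduction cannot increase rank, so $\delta\le\dim\mathcal N$.

The support $S$ of a nonzero $y\in\mathcal Y_\Gamma$ carries at least $(d-2)|S|\ge2|S|$ ports. To see this, note that each vertex of the outer boundary $\partial S$ in $\Gamma$ has at least two neighbors in $S$, by the eigenvalue equation. Since $\Gamma$ is a tree, its edge counts satisfy

$$e(S)+e(S,\partial S)<|S|+|\partial S|\le|S|+\tfrac12e(S,\partial S).$$

So fewer than $2|S|$ half-edges of $S$ are used inside $\Gamma$.

Condition on $\mathcal E$, on the placement of the wild ports, and on the set $\mathcal S$ of slots occupied by bare resonators. Assume the conclusions of Lemma 4. The bare ports are placed uniformly on $\mathcal S$. Independently, the other tame ports are placed uniformly on the set $\mathcal S'$ of remaining slots.

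For $x\in\mathbb F_P^H$, let $\omega$ and $\omega'$ be the empirical laws of its values on $\mathcal S$ and $\mathcal S'$. Let $\rho$ and $\rho'$ be the largest moduli of their nontrivial Fourier coefficients. A uniformly ordered list of these values is an independent sample conditioned on its empirical law. The conditioning event has probability at least $(M+1)^{-P}$. Expanding the equations in additive characters therefore gives

$$\mathbb P(x\in\mathcal N)\le(M+1)^{2P}P^{-\dim V_0}(1+P\rho^k)^R\prod_{\Gamma\text{ tame},\,W>1}(1+P\rho'^2)^{|\Gamma|}. \tag{9}$$

*Vectors with $\rho\le1-b/k$.* Here $b=b(\lambda)$ is a large constant, and $\rho^k\le e^{-b/2}\rho^2$. The last two factors in (9) have product at most

$$\exp\big(Ce^{-b/2}m\rho^2+Cd^{-2}m\rho'^2\big).$$

For uniform $x$, each nontrivial Fourier coefficient is a weighted sum of independent centred roots of unity. By Lemma 4, the squared weights sum to at most $C/m$. Hoeffding's inequality shows that $e^{cm\rho^2}$ and $e^{cm\rho'^2}$ have bounded averages over $x$.

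Take $b$ large, and then $d$ large. Summing (9) and using Cauchy–Schwarz, the expected number of these vectors in $\mathcal N$ is at most $C(M+1)^{2P}P^{-Z}$.

*Vectors with $\rho>1-b/k$.* Since $P$ is prime, $1-\rho^2\ge c(1-\max\omega)$. Such a vector therefore takes one value on all but $CbR$ slots of $\mathcal S$. Suppose that two distinct such vectors in $\mathcal N$ have the same dominant value and agree on $H^{\rm w}$. Their difference has a nonempty support $S\subset H\setminus H^{\rm w}$ with

$$n:=\sum_{v\in S}\kappa_v\le b'R,\qquad b'=2Cb .$$

No bare resonator has exactly one port in $S$, because all its coefficients are nonzero. We show that with high probability no such set exists.

Since $|S|\le4n/k$, there are at most $(ekm/4n)^{4n/k}$ sets with a given $n$. If $n\le R/100$, we use that the $n$ ports must come from at most $n/2$ resonators. This has probability at most

$$\binom R{\lfloor n/2\rfloor}\Big(\frac n{2R}\Big)^n\le\Big(\frac{en}{2R}\Big)^{n/2}.$$

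For large $k$ the union bound is at most $\sum_{1\le n\le R/100}(n/R)^{n/4}=o(1)$.

If $R/100<n\le b'R$, mark the bare ports independently with probability $n/(kR)$. Conditioning on exactly $n$ marks costs a factor at most $kR+1$. Each resonator has exactly one mark with probability at least $e^{-2b'}/100$. The probability for a given $S$ is thus at most $(kR+1)e^{-cR}$. For large $k$ this outweighs the at most $(100k)^{4b'R/k}$ choices of $S$.

Combining the two cases, with high probability $|\mathcal N|\le N^{C}P^{-Z}+P^{1+|H^{\rm w}|}$. Taking logarithms proves the lemma. ∎

### B. The sign of the remaining form

Put $X=X_-+X_0$, $\bar\delta=Z_-+N^{1/4}$ and $\Omega=\{\delta\le\bar\delta\}$.

**Lemma 6.** If items 1–4 of Lemma 4 hold, then

$$\mathbb E[X\mathbf 1_\Omega\mid\mathcal E]\le D^{-18}\bar\delta+O(1+\bar\delta^2/N).$$

*Proof.* Let $\mathcal G$ record $\mathcal E$ and the placement of all ports except those of singletons. It determines the orthogonal projection $\Pi$ onto $\ker B$, because singletons have $\nu=0$. Call the unoccupied slots *free*. Given $\mathcal G$, the free slots are exchangeable.

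For distinct free slots $i,j$, put $J_{ij}=1$ if they are paired together. Put $J_{ij}=1/\lambda$ if they are attached to the same singleton. Put $J_{ij}=0$ in all other cases, including $i=j$. Let $E=\sum_{i,j}J_{ij}e_{v(i)}e_{v(j)}^T$, where $v(i)$ is the hub of slot $i$.

Let $n_v$ be the number of singleton ports at $v$, and let $V_v$ be the total weight of the other tame ports at $v$. A singleton contributes $\lambda^{-1}(\sum_\pi x_{v(\pi)})^2$ to $x^TQx$. By (8),

$$Q\succeq 1-U+E,\qquad U=\operatorname{diag}\big((1+\lambda+V_v-n_v/\lambda)_+\big).$$

Counting the eigenvalues of $\Pi U\Pi$ and $\Pi E\Pi$ of modulus at least $\frac12$, we obtain

$$X\le2\operatorname{tr}(\Pi U)+4\operatorname{tr}(\Pi E\Pi E). \tag{10}$$

*The second term.* Put $\tilde\Pi_{ij}=\Pi_{v(i)v(j)}$. This matrix is positive semidefinite, its trace is at most $D\delta$, and the sum of its entries is $O(N)$. We have

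$$\operatorname{tr}(\Pi E\Pi E)=\sum_{i,j,i',j'}J_{ij}J_{i'j'}\tilde\Pi_{ii'}\tilde\Pi_{jj'} .$$

The row sums of $J$ are bounded. By exchangeability, $\mathbb E[J_{ij}J_{i'j'}\mid\mathcal G]$ depends only on which indices coincide. It is $O(N^{-1})$ if $\{i,j\}=\{i',j'\}$, and $O(N^{-2})$ otherwise.

Using the value for four distinct indices in every term gives $O(N^{-2})(\sum_{i,i'}\tilde\Pi_{ii'})^2=O(1)$. To correct the terms with coinciding indices, use $|\tilde\Pi_{ii'}|^2\le\tilde\Pi_{ii}\tilde\Pi_{i'i'}$. The sum of $|\tilde\Pi_{ii'}\tilde\Pi_{jj'}|$ is $O(N\delta^2)$ over all such terms, and $O(\delta^2)$ over those with $\{i,j\}=\{i',j'\}$. Thus

$$\mathbb E[\operatorname{tr}(\Pi E\Pi E)\mid\mathcal G]=O(1+\delta^2/N). \tag{11}$$

*The first term.* Put $\Lambda=qD/(8\lambda)$, which has order $d^{2s-1}$. Then

$$U_{vv}\le2V_v\mathbf 1\{V_v>\Lambda\}+2\Lambda\,\mathbf 1\{V_v\le\Lambda,\ n_v<qD/4\}. \tag{12}$$

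If $V_v\le\Lambda$ and $v\notin H^{\rm w}$, then $v$ has at least $D/2$ free slots. Given $\mathcal G$, the variable $n_v$ is then hypergeometric with mean at least $0.45qD$. On $\Omega$, the second part of (12) therefore contributes at most $2\Lambda e^{-cd}\bar\delta+O(N^{1/10})$ to the conditional mean of $\operatorname{tr}(\Pi U)$.

The first part of (12) is correlated with $\Pi$. Let $V_v^*=V_v$ if $\kappa_v\ge k$. Otherwise, let $V_v^*$ be $V_v$ with the bare ports omitted. Since $V_v-V_v^*\le Cd^2\le\Lambda/2$,

$$V_v\mathbf 1\{V_v>\Lambda\}\le C\Lambda^{1-n_0}(V_v^*)^{n_0}.$$

Expand this power as a sum over $n_0$-tuples of ports. Fix a tuple with $i$ distinct ports. It contributes at $v$ only if all these ports land on $v$. In that case $(*)$ holds without them, by the definition of $V_v^*$ and because $k-n_0\ge k/4$.

Delete from $B$ the rows of the components that meet the tuple, and let $\Pi'$ be the projection onto the new kernel. Then $\Pi\preceq\Pi'$. On $\Omega$,

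$$\operatorname{tr}\Pi'\le\delta+n_0TD^2\le2\bar\delta .$$

Condition on the placement of all non-singleton ports outside the tuple. This determines $\Pi'$. If these ports already satisfy $(*)$, the ports of the tuple are placed uniformly among at least $Dm/2$ slots. They all land on a given hub with probability at most $(2/m)^i$.

Sum over $v$, and group the tuples by their pattern of coincidences. Item 4 of Lemma 4 gives

$$\mathbb E\Big[\mathbf 1_\Omega\sum_v\Pi_{vv}(V_v^*)^{n_0}\,\Big|\,\mathcal E\Big]\le2\bar\delta\sum_{\mathcal P}\prod_{S\in\mathcal P}Cd^{|S|+2s-3}\le C\bar\delta\,(\Lambda/d)^{n_0},$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,n_0\}$. The last step uses $i+2s-3\le(2s-2)i$ for $i\ge1$.

The first part of (12) thus contributes at most $C\Lambda D^{-19}\bar\delta\le Cd^{-3}D^{-18}\bar\delta$. Together with (10) and (11), this proves the lemma. ∎

## V. The limit law of the index

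It remains to find the joint law of $L$ and $Z$, and to tune the mean of $Z$ to zero.

**Lemma 7.** There are $p\in(0,1)$, $g>0$, $\sigma>0$ and a centred Gaussian pair $(\xi,\zeta)$ with the following property. If $t\in\mathbb R$ and

$$m=pN-gt\sqrt N+o(\sqrt N), \tag{13}$$

then $(L-\mathbb EL,\,Z)/(\sigma\sqrt N)$ converges in law to $(\xi,\zeta+t)$. Here $\operatorname{Var}\zeta=1$ and $\operatorname{Var}\xi\le D^2$. If $\lambda^2$ is an integer, then $\operatorname{Var}\xi=\varepsilon_d$.

*Proof.* Put $\Phi_r=\sum_{\Gamma\in\mathcal C_r}\phi(\Gamma)$. If $\phi$ counts the eigenvalues not exceeding $\lambda$, then $\Phi_T=L$. If $\phi=\nu+h$, then $\Phi_T=Z+m+O(|\mathcal W_T|)$. In both cases $0\le\phi(\Gamma)\le2|\Gamma|$.

*Gaussian limit.* Apply (2) to $\Phi_{r+1}-\Phi_r$, marking the half-edges within distance $(s+1)(r+1)+1$ of $\mathcal W_r\cup\mathcal W_{r+1}$. By (6) and (7), for $r<T$,

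$$\operatorname{Var}(\Phi_{r+1}-\Phi_r)\le D^{C(r+1)}\big(ND^{-a\max(r,1)}+1\big).$$

We sum the standard deviations, using $a\ge200C$ and $N\le Dm$. This gives

$$\sqrt{\operatorname{Var}(\Phi_T-\Phi_r)}\le D^{-r-1}\sqrt m+N^{1/10}. \tag{14}$$

Fix $r$ and take any linear combination of the two statistics $\Phi_r$. It is a linear combination of counts of finitely many patterns of paired half-edges. Any $j$ given disjoint pairs are present with probability $\prod_{i\le j}(M-2i+1)^{-1}$. So its variance is a polynomial in $(m,\ell)$ divided by a polynomial in $M$.

By (2) this variance is $O(N)$ for all $\theta\in I$. The degree of the numerator therefore exceeds that of the denominator by at most one. Hence the variance divided by $m$ converges whenever $\theta$ converges.

Fact (b) now gives a joint Gaussian limit for fixed $r$, with Chebyshev's inequality covering degenerate combinations. By (14), the centred pair $(L,Z)/\sqrt m$ also has a Gaussian limit $(\xi_0,\zeta_0)$. Its law depends only on the limit of $\theta$.

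*The mean of $Z$.* Take $\phi=\nu+h$, and let $z_r(\theta)+1$ be the tree density of $\Phi_r$. The clusters of a given shape and order $j$ have density proportional to $q^j(1-q)^{j(d-2)+1}$. Its logarithmic derivative in $\theta$ is at least $j/(2\theta)$. By (3) and (4),

$$z_0=\tau\theta^s-1+\varepsilon_d,\qquad z_0'\ge c\quad\text{on }I .$$

The difference $z_{r+1}-z_r$ is the density of a bounded function that vanishes unless the root lies in $\mathcal W_r\cup\mathcal W_{r+1}$. This function is found by revealing the types of at most $D^{C(r+1)}$ vertices. Each outcome of the exploration has density proportional to some $q^i(1-q)^j$. Differentiation in $\theta$ thus costs a factor at most $D^{C(r+1)}$.

By Lemma 2, $z_r$ converges in $C^1(I)$ to a function $z$ with $\|z-z_0\|_{C^1}=\varepsilon_d$ and $z-z_T=O(1/N)$. So $z$ has a unique zero $\theta_*$ in the interior of $I$, and $z'(\theta_*)>0$. At this point $\varrho=1+\varepsilon_d$. The coupling with the tree gives

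$$\mathbb EZ=m\,z(\theta)+O(N^{1/10}). \tag{15}$$

*The variances at $\theta_*$.* By (14) with $r=0$, it suffices to treat $\Phi_0$. The total number $R_0$ of resonators has factorial moments

$$\mathbb E(R_0)_j=\tau_d^{\,j}\,(\ell)_{js}\,(Dm)_{jk}\prod_{i=1}^{j(k+s-1)}(M-2i+1)^{-1}.$$

The cases $j=1,2$ give

$$\frac{\operatorname{Var}R_0}{m}=\varrho-\varrho^2\Big(\frac{s^2m}{\ell}+\frac{k^2}{D}-\frac{2(k+s-1)^2m}{M}\Big)+o(1)=1+\varepsilon_d+o(1).$$

For either choice of $\phi$, a switching changes $\Phi_0$ by at most $C\ln d$. Mark the half-edges of all clusters that are not small trees. By (3), their expected number is at most $Cm/d$.

For $\phi=\nu+h$, the difference $\Phi_0-R_0$ changes only at marked half-edges. By (2) its variance is at most $Cm(\ln d)^2/d$. Hence $\operatorname{Var}\zeta_0=1+\varepsilon_d$.

For the other choice of $\phi$, marking every half-edge gives $\operatorname{Var}\xi_0\le CD(\ln d)^2$. Suppose now that $\lambda^2$ is an integer. A tree of order $n$ has spectral radius at most $\sqrt{n-1}$, with equality for the star. Thus $s=\lambda^2+1$, and no small tree has an eigenvalue above $\lambda$. Then $\ell-\Phi_0$ changes only at half-edges of clusters that are not small trees, so $\operatorname{Var}\xi_0=\varepsilon_d$.

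Finally, $m/N$ is a smooth function of $\theta$ with negative derivative. Let $p$ be its value at $\theta_*$, and put

$$\sigma^2=p\operatorname{Var}\zeta_0,\qquad(\xi,\zeta)=(\xi_0,\zeta_0)/\sqrt{\operatorname{Var}\zeta_0}.$$

By (15), there is $g>0$ such that (13) implies $\mathbb EZ/(\sigma\sqrt N)\to t$. ∎

We can now state the main result.

**Theorem.** Let $\lambda$ be a positive totally real algebraic integer, and let $s$ be the least order of a tree with eigenvalue $\lambda$. Let $d$ be even and sufficiently large, put $D=d^{2s+2}$, and take $p,g,\sigma,\xi,\zeta$ from Lemma 7. Fix $t\in\mathbb R$ and $\beta\in\{1,\frac12\}$.

Consider the uniform simple graph with $m$ vertices of degree $D$ and $N-m$ vertices of degree $d$, where $m$ satisfies (13). Every sequence $N\to\infty$ has a subsequence along which $(K-\mathbb EK)/(\sigma\sqrt N)$ converges, in law and with all moments, to $Y-\mathbb EY$, where

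$$Y=\xi-\beta(\zeta+t)_++\chi=\min\{\xi,\ \xi-\beta(\zeta+t)\}+\chi . \tag{16}$$

The error $\chi$, whose law may depend on the subsequence, satisfies

$$0\le\chi\le(\zeta+t)_-,\qquad\mathbb E\chi\le D^{-18}\,\mathbb E(\zeta+t)_- . \tag{17}$$

*Proof.* In the configuration model, Lemmas 1, 4 and 5 give, with high probability,

$$K=L-\beta Z_++X_-+(1-\beta)X_0+O(N^{1/4}).$$

Put $\chi_N=(X_-+(1-\beta)X_0)/(\sigma\sqrt N)$. It lies between $0$ and $\delta/(\sigma\sqrt N)$, so it is tight. Along a subsequence it converges jointly with the pair in Lemma 7. Lemma 5 gives the first part of (17).

For the second part, apply Lemma 6 on the event $\bar\delta\le y\sqrt N$, which is determined by $\mathcal E$. The error term of that lemma is then $O(1)$. Let $N\to\infty$ using Fatou's lemma, and then let $y\to\infty$.

A switching changes $K$ by a bounded amount, so fact (c) transfers the limit to the simple graph. Fact (d) justifies centring at the mean and gives convergence of all moments. ∎

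## VI. Statistical properties of the index

Throughout this section we keep the assumptions of the theorem. For fixed $t$, Cauchy–Schwarz and (17) give

$$\|\chi\|_3\le(\mathbb E\chi)^{1/6}(\mathbb E\chi^5)^{1/6}\le C_tD^{-3}.$$

Since $\|\xi\|_3\le CD$, dropping $\chi$ from (16) changes the variance and the third cumulant by at most $C_t/D$.

### A. The third cumulant

**Corollary 1.** If $m=pN+o(\sqrt N)$, then

$$\limsup_{N\to\infty}\frac{\kappa_3(K)}{\sigma^3N^{3/2}}\le-\frac1{400}.$$

In particular, the standardized index has no Gaussian subsequential limit.

*Proof.* Write $\xi-\frac\beta2\zeta=\xi'+\gamma\zeta$, with $\xi'$ Gaussian and independent of $\zeta$. Then $\xi-\beta\zeta_+=\xi'+\gamma\zeta-\frac\beta2|\zeta|$. By the symmetry of $\zeta$, its third cumulant is

$$-\tfrac32\beta\gamma^2\operatorname{Cov}(\zeta^2,|\zeta|)-\tfrac18\beta^3\kappa_3(|\zeta|).$$

Here $\operatorname{Cov}(\zeta^2,|\zeta|)=\sqrt{2/\pi}$ and $\kappa_3(|\zeta|)=\sqrt{2/\pi}\,(4/\pi-1)>0.21$. The cumulant is therefore below $-0.21/64$, whatever the value of $\gamma$. For large $d$, the error $C/D$ leaves it below $-1/400$. ∎

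By fact (d), no bounded degree sequence has a third cumulant of larger order.

### B. The variance

**Corollary 2.** Let $V_N(t)$ be the variance of the index for a sequence satisfying (13). Then

$$\liminf_{N\to\infty}\frac{V_N(1)+V_N(-1)-2V_N(0)}{\sigma^2N}\ge\frac1{40}.$$

Consequently, there is a degree sequence with $m=pN+O(\sqrt N)$ for which $\operatorname{Var}K/N$ does not converge.

*Proof.* Put $v(t)=\operatorname{Var}\big[(\zeta+t)_+\big]$. Gaussian integration by parts gives

$$\operatorname{Var}\big[\xi-\beta(\zeta+t)_+\big]=\operatorname{Var}\xi-2\beta\operatorname{Cov}(\xi,\zeta)\,\mathbb P(\zeta>-t)+\beta^2v(t).$$

The first two terms cancel in the second difference. A direct calculation gives $v(1)+v(-1)-2v(0)=0.137\ldots$. Since $\beta^2\ge\frac14$, the inequality follows.

If all three ratios $V_N(t)/N$ converge, their limits are not all equal, and we interleave two of the sequences. Otherwise one of the three is already the required sequence. ∎

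Thus no function of the limiting degree distribution can serve as the prefactor in (1) for this ensemble.

### C. The index distribution

At $\lambda=1,\sqrt2,\sqrt3,\dots$, the Gaussian term in (16) is itself small.

**Corollary 3.** Suppose that $\lambda^2$ is a positive integer, and fix $t$. Uniformly over the subsequential limits in the theorem,

$$\big\|Y+\beta(\zeta+t)_+\big\|_2\longrightarrow0\qquad(d\to\infty).$$

*Proof.* Combine $\operatorname{Var}\xi=\varepsilon_d$ with the bound on $\|\chi\|_3$. ∎

At the centre of the window and for large $d$, about half of the samples lie in a narrow peak. The other half form a one-sided Gaussian tail below it. Moreover, $v(t)\to0$ as $t\to-\infty$. By choosing $t$ very negative and then $d$ large, we obtain two sequences with the same limiting degree distribution whose index variances differ by an arbitrarily large factor.

## VII. Final remarks

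The scaling (1) and the Gaussian law cannot be extended to all degree distributions, even when the degrees are bounded and there is no edge disorder. For the third cumulant, the best general bound is $O(N^{3/2})$, which concentration already provides.

The examples have a definite scope. They require a critically tuned degree distribution, and we have not made the lower bound on $d$ explicit. They do not contradict the results of [1] for Erdős–Rényi or regular graphs. They rely on exact resonances, so they say nothing about thresholds that are not totally real algebraic integers. If eigenvalues equal to a positive $\lambda$ receive full weight, then $\beta=0$ and the non-Gaussian term disappears from (16).

We expect that $\chi=0$, so that the limit is exactly a minimum of two Gaussian variables at fixed $d$. We have proved only the bound (17), which is all that the corollaries use.
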